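# Enough Loss Aversion Makes Conservative Gradient Pricing Converge: Games with Reference Effects Under Log-concave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo et al. (2025) prove last-iterate convergence of gradient pricing with reference effects under multinomial logit demand. We study the same game under any smooth log-concave random-utility demand, where tastes may be arbitrarily correlated and consumers share the same price and reference sensitivities. Suppose that, for every product, the total price sensitivity above the reference price is at least nine times that below it. Then their conservative algorithm, with zero pausing threshold and vanishing non-summable step-sizes, converges from every initialization to an exact stationary Nash equilibrium. The factor nine does not depend on the number of firms or the taste distribution. Any factor above two suffices when reference effects are strong enough.

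Some loss aversion is necessary. With loss-neutral consumers, suitable probit markets make the same algorithm follow any prescribed inward-pointing vector field on a ball, to any prescribed accuracy. This holds for small common step-sizes and an open set of initializations. In particular, prices can cycle forever.

The paper is organized as follows. Section A gives the model and the main results, and Section B discusses earlier work. Section C proves two propositions on log-concave demand. Sections D and E prove Theorems 1 and 2. Section F contains the supporting lemmas, and Section G lists the constants.

## A Introduction and Main Results

The convergence proofs of Guo et al. (2025) rely on the closed form of the logit elasticity. Markets with correlated tastes are usually described by probit or mixed logit demand, which has no such form. Log-concavity of tastes still guarantees that an equilibrium exists (Caplin and Nalebuff 1991). We ask whether firms that see only their own derivatives can learn one. Under logit demand, loss aversion is a source of difficulty because it makes revenues non-smooth. In the larger class, enough of it guarantees convergence, and convergence can fail without it.

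### A.1 Market Model

Let $N=\{1,\dots,n\}$ be the set of firms and $N_0=N\cup\{0\}$, where $0$ is the no-purchase option. Prices and reference prices lie in $\mathcal P=[\underline p,\overline p]\subset(0,\infty)$. The mean utility of product $i$ is

$$u_i(p_i,r_i)=a_i-b_ip_i+c_i^+(r_i-p_i)_+-c_i^-(p_i-r_i)_+,\qquad b_i>0,\quad 0\le c_i^+\le c_i^-.$$

We write $\beta_i^\pm=b_i+c_i^\pm$ for the total price sensitivities. The market is *loss-neutral* if $c_i^+=c_i^-$ for all $i$. Reference prices follow $\mathbf r^{t+1}=\alpha\mathbf r^t+(1-\alpha)\mathbf p^t$ with $\alpha\in[0,1)$.

A consumer has a taste vector $\boldsymbol\xi\in\mathbb R^n$, drawn from a density, and chooses the $k\in N_0$ that maximizes $u_k+\xi_k$, where $u_0=\xi_0=0$. Let $d_k(\mathbf u)$ be the share of option $k$, and let $\Pi_i=p_id_i$ be the revenue of firm $i$.

**Definition 1.** The market is *log-concave* if every $d_k$, $k\in N_0$, is positive and $C^2$ on $\mathbb R^n$, and $\log d_i$ is concave for every $i\in N$.

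Marginals of log-concave functions are log-concave (Prékopa 1973), so the concavity requirement holds whenever $\boldsymbol\xi$ has a log-concave density. Definition 1 covers multinomial logit, probit with any nonsingular covariance, and mixed logit with normal or other log-concave random intercepts.

Define

$$\lambda_i(\mathbf u)=\frac{\partial\log d_i(\mathbf u)}{\partial u_i},\qquad D_i^\pm(\mathbf p,\mathbf r)=\frac1{p_i}-\beta_i^\pm\lambda_i\big(\mathbf u(\mathbf p,\mathbf r)\big).\tag{A.1}$$

Then $D_i^-\le D_i^+$. The derivative of $\log\Pi_i$ in $p_i$ is $D_i^-$ above the reference price and $D_i^+$ below it.

A vector $\mathbf p$ is a *stationary Nash equilibrium* (SNE) if each $p_i$ maximizes $\Pi_i$ over $\mathcal P$, given $\mathbf p_{-i}$ and $\mathbf r=\mathbf p$. Since $\log\Pi_i$ is concave in $p_i$, this is equivalent to

$$D_i^-(\mathbf p,\mathbf p)\le0\ \text{ unless }p_i=\overline p,\qquad D_i^+(\mathbf p,\mathbf p)\ge0\ \text{ unless }p_i=\underline p,\qquad\forall i\in N.\tag{A.2}$$

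The *dynamic regret* of firm $i$ is $\sum_{t\le T}\big[\max_{p\in\mathcal P}\Pi_i((p,\mathbf p^t_{-i}),\mathbf r^t)-\Pi_i(\mathbf p^t,\mathbf r^t)\big]$.

### A.2 Learning Algorithm

We use the conservative online projected gradient ascent (C-OPGA) of Guo et al. (2025), with its pausing threshold set to zero.

**Algorithm 1.** In period $t$, each firm $i$ evaluates $D_i^\pm=D_i^\pm(\mathbf p^t,\mathbf r^t)$.

1. If $D_i^-\le0\le D_i^+$, it pauses and sets $D_i^t=0$. Otherwise it picks any $D_i^t\in[D_i^-,D_i^+]$.
2. It posts $p_i^{t+1}=\mathtt{Proj}_{\mathcal P}(p_i^t+\eta_i^tD_i^t)$, where $\eta_i^t\ge0$.

In a loss-neutral market this is ordinary projected gradient ascent on log-revenue.

More generally, call a price path *conservative* if $\mathbf p^{t+1}-\mathbf p^t\to0$ and, for some sequence $e^t\to0$ and all $i$ and $t$,

$$p_i^{t+1}>p_i^t\ \Rightarrow\ D_i^-(\mathbf p^t,\mathbf r^t)\ge-e^t,\qquad p_i^{t+1}<p_i^t\ \Rightarrow\ D_i^+(\mathbf p^t,\mathbf r^t)\le e^t.\tag{A.3}$$

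This allows different rules for different firms, asynchronous updates, and vanishing oracle errors.

### A.3 Main Results

**Theorem 1 (Convergence Under Loss Aversion).** *Consider a log-concave market with any number of firms that satisfies one of the following conditions.*

*(a) $\beta_i^-\ge9\beta_i^+$ for all $i\in N$.*

*(b) For some $\delta\in(0,1]$, $\beta_i^-\ge(2+\delta)\beta_i^+$ and $\beta_i^-\ge150\,b_i/\delta^2$ for all $i\in N$.*

*Then every conservative price path converges, and the reference price path has the same limit. If the firms run Algorithm 1 with $\eta_i^t\to0$ and $\sum_t\eta_i^t=\infty$ for each $i$, then from every initialization the limit is an SNE and each firm has dynamic regret $o(T)$.*

Let $\mathcal Z$ be the closed unit ball of $\mathbb R^m$.

**Theorem 2 (Arbitrary Dynamics Under Loss Neutrality).** *Let $V:\mathcal Z\to\mathbb R^m$ be continuous, with $\mathbf z\cdot V(\mathbf z)<0$ whenever $\|\mathbf z\|=1$. Let $\epsilon>0$, $\gamma\ge1$ and $\alpha\in[0,1)$. There exist*

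- *a probit market with $n\ge m$ firms and $\beta_i^+=\beta_i^-=\gamma b_i$ for all $i$,*
- *affine rescalings $z_1,\dots,z_m$ of the first $m$ prices,*
- *an open set of initializations on which $\mathbf z^0$ takes every value in the interior of $\mathcal Z$, and*
- *a constant $\overline\eta>0$,*

*such that, from these initializations, Algorithm 1 with any common step-sizes $\eta^t\le\overline\eta$ satisfies*

$$\mathbf z^t\in\mathcal Z,\qquad\big\|\mathbf z^{t+1}-\mathbf z^t-\eta^tV(\mathbf z^t)\big\|\le\epsilon\,\eta^t,\qquad\forall t\ge0.\tag{A.4}$$

*The conclusion survives all sufficiently small changes of the $c_i^\pm$. The market may also be taken to be a mixed logit with normal intercepts.*

**Corollary 1.** *There is a loss-neutral probit market in which, from an open set of initializations, Algorithm 1 fails to converge for all sufficiently small common step-sizes with $\sum_t\eta^t=\infty$, and the firms' total dynamic regret grows linearly. Non-convergence also occurs in a probit market with $\beta_i^->\beta_i^+$ for all $i$. Hence the best constant in Theorem 1(a) lies in $(1,9]$.*

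## B Discussion on Earlier Work and Alternative Methods

### B.1 Convergence in Price Competition

With reference effects, convergence is known for a duopoly with linear demand (Golrezaei et al. 2020) and for logit demand (Guo et al. 2025). The model, the SNE and the pausing rule used here come from the latter paper. Its loss-averse guarantee is convergence to an approximate SNE, with a rate and with no lower bound on loss aversion.

Without reference effects, the usual arguments need more than log-concavity. Milgrom and Roberts (1990) use strategic complementarity, which Quint (2014) derives for independent valuations under log-concavity conditions. Nisan and Zerah (2026) use iterated dominance in the symmetric logit duopoly. Aksoy-Pierson et al. (2013) obtain uniqueness under mixed logit demand from bounds on market shares. Mertikopoulos and Zhou (2019) assume variational stability.

These methods do not cover Definition 1. By Proposition 2, the Jacobian of the learning field at a loss-neutral equilibrium can be any matrix with negative diagonal, up to positive scalings of rows and columns. To our knowledge, Theorem 1 is the first convergence guarantee for decentralized pricing that is uniform over log-concave tastes.

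Two of our ingredients have precedents. Working with the box spanned by the upper and lower limits of play follows Milgrom and Roberts (1990). The idea that loss aversion makes prices rigid appears in the equilibrium model of Heidhues and Kőszegi (2008). The new step is the dimension-free inequality in Proposition 1.

### B.2 Arbitrary Dynamics

Theorem 2 is in the tradition of Smale (1976) on competing species. Andrade et al. (2021) prove a universality theorem for replicator dynamics in matrix games, and Anagnostides et al. (2026) establish chaos in autobidding. The difficulty here is that a single Gaussian taste distribution must generate the payoffs of all firms. Simulating a vector field by a neural network is a known device (Funahashi and Nakamura 1993).

### B.3 Scope

We do not claim that the constants in Theorem 1 are optimal, and we give no convergence rate. The proof uses the pausing rule and does not cover the plain subgradient method. Theorem 2 is a worst-case result. Its markets have many firms and widely separated parameter scales, and the simulated dynamics occupy a narrow range of prices.

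## C Proofs of Propositions

### C.1 An Inequality on Boxes

By Eq. (A.1), a conservative firm raises its price only while $\beta_i^-p_i\le1/\lambda_i$, and lowers it only while $\beta_i^+p_i\ge1/\lambda_i$. A persistent oscillation therefore requires $1/\lambda_i$ to fall by a large factor between the firm's highest and lowest prices. The next proposition rules this out for the firm whose utility oscillates most.

**Proposition 1.** *Consider a log-concave market. Let $(\rho,\Gamma)=(9,9)$, or $(\rho,\Gamma)=(2+\delta,150/\delta^2)$ with $\delta\in(0,1]$. Let $\mathcal B=\prod_{k\in N}[\underline u_k,\underline u_k+w_k]$ be a box with $w_i=\max_kw_k>0$. Suppose that for every $k$ with $w_k>0$ there is a point $\mathbf u^k\in\mathcal B$ with*

$$u_k^k=\underline u_k,\qquad 1/\lambda_k(\mathbf u^k)\ge\Gamma w_k.$$

*Then every $\mathbf v\in\mathcal B$ with $v_i=\underline u_i+w_i$ satisfies*

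$$\frac1{\lambda_i(\mathbf v)}>\frac1{\rho\,\lambda_i(\mathbf u^i)}-w_i.\tag{C.1}$$

*Proof of Proposition 1.* By translating and rescaling the tastes, we may assume $\underline{\mathbf u}=0$ and $w_i=1$. We use the quantities $\pi_{ik}$ from Lemma 1. For $w_k>0$, put $\hat d_k=d_k(\mathbf u^k)$ and $\mu_k=\lambda_k(\mathbf u^k)\le1/(\Gamma w_k)$.

Let $\mathbf u\ge0$. In moving from $\mathbf u^k$ to $\mathbf u$, the advantage of $k$ over an option $l$ changes by $u_k-u_l+u_l^k$, where $u_l^k\in[0,1]$. Lemma 1(ii) therefore gives

$$d_k(\mathbf u)\le\hat d_k\,e^{\mu_k(u_k+1)},\qquad\text{and}\qquad d_k(\mathbf u)\ge\hat d_k\ \text{ if }u_k=\max_lu_l.\tag{C.2}$$

Set $\theta=2/3$ in the first case and $\theta=\delta/5$ in the second, and define

$$E=e^{4/(\Gamma\theta)}-1,\qquad\overline R=e^{2/\Gamma},\qquad K=\frac{\overline RE}{1-E\big(\overline R-1+(1-\theta)/2\big)}.\tag{C.3}$$

In the first case, $E<0.95$ and $\overline R<1.25$, so the denominator exceeds $0.6$ and $K<2$. In the second case, $4/(\Gamma\theta)=2\theta/3\le2/15$. Hence $E\le0.72\,\theta$ and $\overline R<1.02$, the denominator exceeds $0.9$, and $K\le\theta$.

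**Part 1: A path to $\mathbf v$.** For $s\in[\theta,1]$, let $u_i(s)=1$ and $u_k(s)=\min\{v_k,s\}$ for $k\ne i$. Then $\mathbf u(1)=\mathbf v$. Write $\lambda(s)=\lambda_i(\mathbf u(s))$.

In moving from $\mathbf u^i$ to $\mathbf u(\theta)$, the advantage of $i$ over each other option grows by an amount in $[1-\theta,2]$. By Lemma 1(ii),

$$(1-\theta)\,\lambda(\theta)\le2\mu_i.\tag{C.4}$$

**Part 2: A bound on each moving rival.** Fix $s\in[\theta,1)$ and $j\ne i$ with $v_j>s$. We claim that

$$\pi_{ji}(\mathbf u(s))\le K\big(\lambda(s)+\tfrac12\big).\tag{C.5}$$

Since $w_j>\theta$, we have $\mu_j\le1/(\Gamma\theta)$. Freeze all coordinates other than $i$ and $j$ at their values in $\mathbf u(s)$, which are at most $s$. Let $X(x,y)$ and $Y(x,y)$ be the shares of $i$ and $j$ when $(u_i,u_j)=(x,y)$.

When $y$ rises from $1$ to $3$, every consumer who leaves $i$ goes to $j$. By Eq. (C.2),

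$$X(1,1)-X(1,3)\le Y(1,3)-Y(1,1)\le E\,\hat d_j.\tag{C.6}$$

Let $R=X(1,s)/X(1,1)$, $q=2/(1-s)$ and $\pi=\pi_{ij}(\mathbf u(s))$. Eq. (C.2) gives $1\le R\le\overline R$. Because $\log X(1,\cdot)$ is concave, its slope on $[1,3]$ is at most its average slope on $[s,1]$, and also at most its slope at $s$. Thus $X(1,3)/X(1,1)\le\min\{R^{-q},e^{-2\pi}\}$, and Eq. (C.6) yields

$$X(1,1)\,(1-R^{-q})\le E\,\hat d_j,\qquad X(1,1)\,(1-e^{-2\pi})\le E\,\hat d_j.$$

The inequalities $R^q-1\ge q(R-1)$ and $e^{2\pi}-1\ge2\pi$ imply

$$R-1\le(R-1+1/q)(1-R^{-q}),\qquad\pi\le(\pi+\tfrac12)(1-e^{-2\pi}).$$

Combining the last two displays, we obtain

$$X(1,s)-X(1,1)\le E\,\hat d_j\Big(\overline R-1+\frac{1-\theta}2\Big),\qquad\pi X(1,s)\le\overline RE\,\hat d_j\big(\pi+\tfrac12\big).\tag{C.7}$$

Next, consider a consumer who buys $j$ at $(s,s)$ but not at $(1,s)$. She buys $i$ at $(1,s)$. She prefers $j$ to $i$ at $(s,s)$, hence also at $(1,1)$, so she does not buy $i$ at $(1,1)$. Therefore

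$$Y(s,s)-Y(1,s)\le X(1,s)-X(1,1).$$

Eq. (C.2) gives $Y(s,s)\ge\hat d_j$. By the first bound in Eq. (C.7), $Y(1,s)/\hat d_j$ is then at least the denominator in Eq. (C.3). By Lemma 1(i), $\pi_{ji}(\mathbf u(s))=\pi X(1,s)/Y(1,s)$. The second bound in Eq. (C.7) and $\pi\le\lambda(s)$ now prove Eq. (C.5).

**Part 3: Integration along the path.** The function $\lambda(s)$ is continuous and piecewise $C^1$. By Lemma 1(iii) and Eq. (C.5),

$$\lambda'(s)=\sum_{j\ne i:\,v_j>s}\partial_j\lambda_i\le\sum_{j\ne i:\,v_j>s}\pi_{ij}\,(\lambda+\pi_{ji})\le\lambda\Big((1+K)\lambda+\frac K2\Big).$$

The last step uses $\sum_j\pi_{ij}\le\lambda$, which is why the number of firms does not enter. Equivalently, $(1/\lambda)'\ge-\frac K2(1/\lambda)-(1+K)$. Integrating and using Eq. (C.4),

$$\frac1{\lambda_i(\mathbf v)}\ge\frac{1-\theta}2\,e^{-K(1-\theta)/2}\cdot\frac1{\mu_i}-(1+K)(1-\theta).$$

In both cases $(1+K)(1-\theta)\le1$. In the first case, the coefficient of $1/\mu_i$ is at least $e^{-1/3}/6>1/9$. In the second, it is at least $(1-3\theta/2)/2=(1-0.3\delta)/2>1/(2+\delta)$. This proves Eq. (C.1). □

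### C.2 Arbitrary Jacobians

Fix $\gamma\ge1$. For a compactly supported function $f$ on $\mathbb R^n$, let $d_i[f](\mathbf u)$ be the integral of $f$ over the tastes that choose $i$. Define $\lambda_i[f]$ as before, wherever $d_i[f]>0$. It does not depend on the normalization of $f$.

In a loss-neutral market with $\beta_i^\pm=\gamma b_i$ and $\mathbf r=\mathbf p$, we have $u_i=a_i-b_ip_i$ and

$$D_i^\pm=-\gamma b_i\,G_i(\mathbf u),\qquad G_i(\mathbf u):=\lambda_i(\mathbf u)-\frac1{\gamma(a_i-u_i)}.\tag{C.8}$$

If $a_i=1/(\gamma\lambda_i(0))$ for all $i$, then $G(0)=0$ and $\nabla G(0)=-J[f]$, where

$$J[f]_{ij}:=\gamma\lambda_i(0)^2\,\mathbb 1\{i=j\}-\partial_j\lambda_i(0).$$

Call $f$ *admissible* if it is smooth, compactly supported and log-concave, with $f(0)>0$ and $\nabla^2\log f(0)\prec0$.

**Proposition 2.** *For every $n\times n$ matrix $A$ with positive diagonal, there are an admissible $f$ and positive diagonal matrices $S_1,S_2$ with $J[f]=S_1AS_2$.*

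*Proof of Proposition 2.* We use induction on $n$. For $n=1$, every admissible $f$ has $J[f]>0$.

For $n>1$, we rescale the rows and columns of $A$ so that its upper-left $(n-1)\times(n-1)$ block is $J[f_0]$, with $f_0$ admissible on $\mathbb R^{n-1}$. Let $g_\omega$ be the perturbations of $f_0$ from Lemma 2.

Choose a smooth log-concave function $\psi$ that vanishes on $(-\infty,-3]$, equals $1$ on $[-1,\infty)$, and has $(\log\psi)''<0$ near $-2$. Let $\chi$ be smooth and supported in that neighborhood of $-2$, with $\int\psi\chi=1$. For $(\mathbf y,z)\in\mathbb R^{n-1}\times\mathbb R$, define

$$f(\mathbf y,z)=\psi(z)\,\psi(L-1-z)\,\big[f_0+g_\omega+\chi(z)g_{\omega'}\big](\mathbf y-z\mathbf s).$$

This is a long cylinder with length about $L$ and shear $\mathbf s\in\mathbb R^{n-1}$. It is log-concave for small $\omega$ and $\omega'$, because before shearing the term $\chi g_{\omega'}$ is supported where $\psi(z)(f_0+g_\omega)(\mathbf y)$ is strongly log-concave.

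The first $n-1$ products have tastes $\mathbf y$ and mean utilities $\mathbf u'$. Product $n$ has total utility $(z+v)/\mu$ for a constant $\mu>0$. We use $v$ as its coordinate, which only rescales row $n$ and column $n$ of $J$. All shares below are integrals of smooth compactly supported functions over smoothly varying simplicial cones, so they are smooth in the parameters.

**Part 1: The first $n-1$ rows.** Let $\mathbf s=0$, $\Psi=\int_{-\infty}^0\psi$ and $M(\mathbf y)=\max\{0,\max_j(y_j+u_j)\}$. For $j<n$, for $(\mathbf u',v)$ near $0$ and for $L$ large, integrating in $z$ gives

$$d_j=\int_{\{y_j+u_j=M(\mathbf y)\}}\Big[\big(\Psi-v+\mu M(\mathbf y)\big)(f_0+g_\omega)+g_{\omega'}\Big]d\mathbf y.$$

This formula extends smoothly to $\mu=0$. There, the first $n-1$ firms face a multiple of the density $f_0+g_{\omega+\omega'/(\Psi-v)}$. With $\tilde\omega=\omega+\omega'/\Psi$, the first $n-1$ rows of $J$ at $\mu=0$ are

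$$\Big(J[f_0+g_{\tilde\omega}],\ \ -\Psi^{-2}\,\nabla_{\tilde\omega}\big(\lambda[f_0+g_{\tilde\omega}](0)\big)\,\omega'\Big).$$

At $\omega=\omega'=0$ this equals $(J[f_0],0)$, and by Lemma 2 its derivative in $(\omega,\omega')$ is onto. We apply the implicit function theorem. For small $\mu,h>0$, there are small $\omega,\omega'$ at which these rows equal $\big(J[f_0],(hA_{jn})_{j<n}\big)$ and the derivative is still onto. Fix such $\mu$ and $h$.

**Part 2: The last row.** Now let $\mathbf s$ be small, and substitute $\mathbf y+z\mathbf s$ for $\mathbf y$. Product $n$ is chosen exactly when $z$ exceeds

$$z^*(\mathbf y)=\max_{0\le j<n}\frac{\mu(y_j+u_j)-v}{1-\mu s_j},\qquad y_0=u_0=s_0=0.$$

On the support, $z^*$ is bounded and exceeds $-1$. Hence, for $L$ large, the first $n-1$ shares do not depend on $L$, and

$$d_n=\int(f_0+g_\omega)(\mathbf y)\,\big(L+\Psi-1-z^*(\mathbf y)\big)\,d\mathbf y.$$

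The derivatives of $d_n$ do not depend on $L$ either. We may therefore use $\nu=1/d_n(0)$ as a parameter in place of $L$.

Let $Z$ be the total mass of $f_0+g_\omega$, and let $P_j$ be the mass of the set on which $j$ attains the maximum in $z^*$. Then

$$\partial_vd_n=\sum_{j=0}^{n-1}\frac{P_j}{1-\mu s_j}=Z+\mu\sum_{j=1}^{n-1}s_j\,d_j[f_0+g_\omega](\mathbf u')+O(\|\mathbf s\|^2),$$

where the error bound holds in $C^1$ near $(\mathbf u',v)=0$.

Consider the scaled last row

$$W_k:=d_n(0)J_{nk}=-\partial_k\partial_vd_n+\nu\,\partial_vd_n\,\big(\partial_kd_n+\gamma\,\mathbb 1\{k=n\}\,\partial_vd_n\big),$$

where $\partial_n=\partial_v$. It extends smoothly across $\nu=0$, and

$$\begin{aligned}W_k&=-\mu\sum_{j<n}s_j\,\partial_kd_j[f_0+g_\omega](0)+O(\|\mathbf s\|^2+|\nu|),\qquad k<n,\\ W_n&=(1+\gamma)Z^2\nu+O(\|\mathbf s\|^2+\|\mathbf s\||\nu|).\end{aligned}\tag{C.9}$$

The matrix $(\partial_kd_j)_{j,k<n}$ is strictly diagonally dominant, because each product loses some demand to the no-purchase option. So at $(\mathbf s,\nu)=0$, $W$ vanishes for all $\omega,\omega'$ and has an invertible derivative in $(\mathbf s,\nu)$.

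Together with Part 1, this shows that the map from $(\omega,\omega',\mathbf s,\nu)$ to the first $n-1$ rows and $W$ is a submersion there. For small $e>0$, we can thus keep the first $n-1$ rows fixed and achieve

$$W=e\,(A_{n1},\dots,A_{n,n-1},hA_{nn}),\qquad(\mathbf s,\nu)=O(e).$$

Since $A_{nn}>0$, Eq. (C.9) gives $\nu>0$, so $\nu$ corresponds to a large finite $L$. Then $J[f]$ is a positive diagonal rescaling of $A$.

**Part 3: Admissibility.** It remains to make $\log f$ strongly concave at the origin. Multiply $f$ by $e^{-\sigma z^2}$ with $\sigma>0$ small. The map from $(\omega,\omega',\mathbf s,L)$ to the first $n-1$ rows and $W$ is a submersion at the solution of Part 2. A small adjustment of these parameters therefore restores its value. □

## D Proof of Theorem 1

**Theorem 1 (Restated).** *In a log-concave market satisfying (a) or (b), every conservative path converges. Algorithm 1 with vanishing non-summable step-sizes converges to an SNE and has sublinear dynamic regret.*

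*Proof of Theorem 1.* Take $(\rho,\Gamma)=(9,9)$ under (a), and $(\rho,\Gamma)=(2+\delta,150/\delta^2)$ under (b). In both cases, $\beta_k^-\ge\rho\beta_k^+$ and $\beta_k^-\ge\Gamma b_k$ for all $k$. Since

$$\mathbf p^{t+1}-\mathbf r^{t+1}=\alpha(\mathbf p^t-\mathbf r^t)+(\mathbf p^{t+1}-\mathbf p^t),\tag{D.1}$$

every conservative path has $\mathbf p^t-\mathbf r^t\to0$.

Let $p_k^{\sup}=\limsup_tp_k^t$, $p_k^{\inf}=\liminf_tp_k^t$ and $w_k=b_k(p_k^{\sup}-p_k^{\inf})$. Every limit point of $\mathbf u(\mathbf p^t,\mathbf r^t)$ lies in the box

$$\mathcal B=\prod_{k\in N}\big[a_k-b_kp_k^{\sup},\ a_k-b_kp_k^{\inf}\big].$$

Suppose, for contradiction, that $w_i=\max_kw_k>0$.

If $w_k>0$, then $p_k^t$ crosses every level in $(p_k^{\inf},p_k^{\sup})$ upward infinitely often. Since the steps vanish, there is a subsequence of periods in which firm $k$ raises its price and along which $p_k^t\to p_k^{\sup}$. Passing to a further subsequence and using Eq. (A.3), we find $\mathbf u^k\in\mathcal B$ with

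$$u_k^k=a_k-b_kp_k^{\sup},\qquad1/\lambda_k(\mathbf u^k)\ge\beta_k^-p_k^{\sup}\ge\Gamma w_k.$$

In the same way, the downward crossings of firm $i$ give $\mathbf v\in\mathcal B$ with

$$v_i=a_i-b_ip_i^{\inf},\qquad1/\lambda_i(\mathbf v)\le\beta_i^+p_i^{\inf}.$$

However, Proposition 1 and $b_i\le\beta_i^+$ give

$$\frac1{\lambda_i(\mathbf v)}>\frac{\beta_i^-p_i^{\sup}}\rho-w_i\ge\beta_i^+p_i^{\sup}-b_i\big(p_i^{\sup}-p_i^{\inf}\big)\ge\beta_i^+p_i^{\inf},$$

a contradiction. Hence $\mathbf p^t$ and $\mathbf r^t$ converge to a common limit $\mathbf p^\star$.

Now consider Algorithm 1. The functions $D_i^\pm$ are bounded on $\mathcal P^n\times\mathcal P^n$, so its steps vanish. It satisfies Eq. (A.3) with $e^t=0$, so its path converges.

Suppose that $D_i^-(\mathbf p^\star,\mathbf p^\star)>0$ and $p_i^\star<\overline p$. Then for all large $t$,

$$p_i^{t+1}-p_i^t\ge\tfrac12\,\eta_i^t\,D_i^-(\mathbf p^\star,\mathbf p^\star),$$

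which contradicts $\sum_t\eta_i^t=\infty$. The other condition in Eq. (A.2) follows symmetrically, so $\mathbf p^\star$ is an SNE.

Finally, the one-period regret is continuous in $(\mathbf p,\mathbf r)$ and vanishes at $(\mathbf p^\star,\mathbf p^\star)$. The dynamic regret is therefore $o(T)$. □

## E Proofs of Theorem 2 and Corollary 1

**Theorem 2 (Restated).** *For every continuous inward-pointing $V$ on $\mathcal Z$ and all $\epsilon$, $\gamma$ and $\alpha$ as above, some loss-neutral probit market satisfies Eq. (A.4), for small common step-sizes and an open set of initializations.*

*Proof of Theorem 2.* Decrease $\epsilon$ if necessary, so that $\mathbf z\cdot V(\mathbf z)\le-2\epsilon$ whenever $1-\epsilon\le\|\mathbf z\|\le1$.

**Part 1: A piecewise linear field.** Linear combinations of the functions $(\boldsymbol\ell\cdot\mathbf z+h)_+$ are dense in $C(\mathcal Z)$ (Leshno et al. 1993). So there are matrices $C,L$ and a vector $\mathbf h$ with

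$$\|V(\mathbf z)+C(L\mathbf z+\mathbf h)_+\|\le\epsilon/4\quad\text{on }\mathcal Z.$$

Call the coordinates of $L\mathbf z+\mathbf h$ nonlinear units. We add $m$ linear units by appending the rows of $I$ to $L$, zeros to $\mathbf h$, and the columns of $I-CL$ to $C$. The enlarged matrices satisfy $CL=I$. Define

$$H_{\mathbf z}=C(\mathbf x-\mathbf h)-\mathbf z,\qquad H_{\mathbf x}=L\mathbf z+\mathbf h-\mathbf x-\boldsymbol\kappa\circ\mathbf x_+,$$

where $\circ$ is the coordinatewise product, $\kappa_j=\kappa_0>0$ on nonlinear units, and $\kappa_j=0$ on linear units. The linear part of $-H$ has unit diagonal. Fix $\kappa_0$ small enough for Lemma 3, and put $k=\kappa_0/(1+\kappa_0)$.

Let $\mathbf s=L\mathbf z+\mathbf h$. The field $H_{\mathbf x}$ vanishes exactly at $\mathbf x=X(\mathbf z)$, where $X_j=s_j-k(s_j)_+$ on nonlinear units and $X_j=s_j$ on linear units. The map $X$ is Lipschitz. Moreover, $H_{x_j}$ has the sign of $X_j-x_j$ and absolute value at least $|X_j-x_j|$.

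Since $CL=I$, we have $\|H_{\mathbf z}(\mathbf z,X(\mathbf z))/k-V(\mathbf z)\|\le\epsilon/4$. Choose $\zeta>0$ such that

$$\|H_{\mathbf z}/k-V\|\le\epsilon/2\quad\text{on }\Omega_0:=\big\{(\mathbf z,\mathbf x):\mathbf z\in\mathcal Z,\ \|\mathbf x-X(\mathbf z)\|_\infty\le\zeta\big\}.$$

**Part 2: The market.** Apply Lemma 3 with $\tau$ small, and then Lemma 4. We obtain a probit taste distribution and intercepts $a_i$, with one firm for each coordinate of $(\mathbf z,\mathbf x,\mathbf v)$. Here $\mathbf v$ belongs to the auxiliary firms of Lemma 4, and each coordinate is a positive multiple of $u_i=a_i-b_ip_i$. On $\Omega=\Omega_0\times\mathcal Q$, the following hold:

- $u_i<a_i$ for every firm, so prices are positive.
- Suitable positive multiples $\tilde H_i$ of the $G_i$ of the $(\mathbf z,\mathbf x)$ firms satisfy $\|\tilde H-H\|\le\min\{k\epsilon/4,\zeta/4\}$.
- Each auxiliary firm has $v_lG_l<0$ whenever $|v_l|\ge\zeta_l/2$.

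The $b_i$ are still free, because $G$ does not depend on them. By Eq. (C.8), when $\mathbf r=\mathbf p$, one step changes $u_i$ by $\eta^t\gamma b_i^2G_i$. We choose the $b_i$ so that the velocities, meaning the increments divided by $\eta^t$, are $\tilde H_{\mathbf z}/k$ for $\mathbf z$ and $\Lambda\tilde H_{\mathbf x}$ for $\mathbf x$. Here $\Lambda$ satisfies

$$\Lambda\zeta/4>1+\mathrm{Lip}(X)\big(\max_{\mathcal Z}\|V\|+\epsilon\big).$$

The $b_i$ of the auxiliary firms are arbitrary. We set $c_i^\pm=(\gamma-1)b_i$ and take any $\mathcal P$ whose interior contains all prices arising from $\Omega$.

**Part 3: Invariance.** On $\Omega$, the velocity of $\mathbf z$ is within $3\epsilon/4$ of $V(\mathbf z)$. Hence there is $\epsilon_0>0$ such that the following statements hold even if all velocities are perturbed by at most $\epsilon_0$:

- The velocity of $\mathbf z$ is within $\epsilon$ of $V(\mathbf z)$. Its inner product with $\mathbf z$ is thus at most $-\epsilon$ when $\|\mathbf z\|\ge1-\epsilon$.
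- If $|x_j-X_j(\mathbf z)|\ge\zeta/2$, then $x_j$ moves toward $X_j(\mathbf z)$ faster than $X_j(\mathbf z)$ can move.
- If $|v_l|\ge\zeta_l/2$, then $v_l$ moves toward $0$.

For small $\overline\eta$, a step of this kind from $\Omega$ stays in $\Omega$. Indeed, a constraint that is nearly tight improves by the statements above, and every other constraint has more slack than one step can use. In particular, the projection is inactive.

The actual velocities differ from those in Part 2 only because $\mathbf r^t\ne\mathbf p^t$. While the path stays in $\Omega$, Eq. (D.1) gives

$$\|\mathbf p^t-\mathbf r^t\|\le\|\mathbf p^0-\mathbf r^0\|+O\big(\overline\eta/(1-\alpha)\big).$$

Start in the interior of $\Omega$, with $\|\mathbf p^0-\mathbf r^0\|$ and $\overline\eta$ small. By induction, the perturbation stays below $\epsilon_0/2$ and the path stays in $\Omega$. This proves Eq. (A.4).

Algorithm 1 always uses a value $D_i^t\in[D_i^-,D_i^+]$, including when it pauses. A sufficiently small change of the $c_i^\pm$ therefore adds a perturbation below $\epsilon_0/2$, and the same induction applies. The mixed logit version follows from the last statement of Lemma 4. □

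*Proof of Corollary 1.* Apply Theorem 2 with $m=2$, $\epsilon=1/100$ and

$$V(\mathbf z)=\big(\tfrac14-\|\mathbf z\|^2\big)\mathbf z+(-z_2,z_1).$$

The radial component of $V$ exceeds $\epsilon$ near $\|\mathbf z\|=1/4$ and is below $-\epsilon$ near $\|\mathbf z\|=3/4$. For small steps, the annulus between these circles is invariant, and the polar angle grows by at least $\eta^t/2$ in period $t$. If $\sum_t\eta^t=\infty$, a path that starts in the annulus winds around the origin forever. This remains true after a small increase of every $c_i^-$.

On the annulus, $\|V\|\ge1/4$, so $\max\{|D_1^t|,|D_2^t|\}$ is bounded away from zero. In the loss-neutral market, revenues are $C^2$, and the prices stay in a compact subset of the interior of $\mathcal P^n$. In every period, one of the first two firms could therefore gain a fixed positive amount by changing its price. □

## F Supporting Lemmas

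### F.1 Lemma 1

For $i\in N$, define $\pi_{ij}=-\partial_j\log d_i$ for $j\in N\setminus\{i\}$, and $\pi_{i0}=\sum_{j\in N}\partial_j\log d_i$. Then $\sum_{k\in N_0\setminus\{i\}}\pi_{ik}=\lambda_i$.

**Lemma 1.** *In a log-concave market, the following hold for $i\in N$, $j\in N\setminus\{i\}$ and $k\in N_0\setminus\{i\}$.*

*(i) $\pi_{ik}\ge0$, $\lambda_i>0$ and $d_i\pi_{ij}=d_j\pi_{ji}$.*

*(ii) With $\Delta_k=(v_i-v_k)-(u_i-u_k)$,*

$$\sum_k\pi_{ik}(\mathbf v)\Delta_k\le\log d_i(\mathbf v)-\log d_i(\mathbf u)\le\sum_k\pi_{ik}(\mathbf u)\Delta_k.$$

*(iii) $\partial_j\lambda_i\le\pi_{ij}(\lambda_i+\pi_{ji})$.*

*Proof of Lemma 1.* The share $d_i$ is nonincreasing in $u_j$ and nondecreasing along $(1,\dots,1)$, so $\pi_{ik}\ge0$. As a function of $u_i$, $\log d_i$ is concave, negative, and tends to $0$ as $u_i\to\infty$. Hence $\lambda_i>0$. The vector $(d_i)_{i\in N}$ is the gradient of $\mathbb E[\max_k(u_k+\xi_k)-\max_k\xi_k]$, so $\partial_jd_i=\partial_id_j$. This proves (i).

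Part (ii) consists of the tangent inequalities for the concave function $\log d_i$ at $\mathbf u$ and at $\mathbf v$.

For (iii), symmetry and the log-concavity of the *rival's* share give

$$\partial_j\partial_id_i=\partial_i^2d_j\le\frac{(\partial_id_j)^2}{d_j}=d_i\pi_{ij}\pi_{ji}.$$

The claim follows because $\partial_j\lambda_i=\partial_j\partial_id_i/d_i+\lambda_i\pi_{ij}$. □

### F.2 Lemma 2

**Lemma 2.** *For every admissible $f$, there is a finite-dimensional linear family $g_\omega$ of smooth functions, compactly supported where $\nabla^2\log f\prec0$, with two properties. First, $f+g_\omega$ is admissible for small $\omega$. Second, the derivative of $\omega\mapsto\big(\lambda[f+g_\omega](0),J[f+g_\omega]\big)$ at $\omega=0$ is onto.*

*Proof of Lemma 2.* We use the classical recovery of a taste density from consumer surplus (see McFadden 1981). For a smooth compactly supported $\Phi$, let

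$$g(\boldsymbol\xi)=(-1)^{n-1}\Big(\partial_1\cdots\partial_n\sum_{k\in N}\partial_k\Phi\Big)(-\boldsymbol\xi).$$

The tastes that choose $i$ are given by $-\boldsymbol\xi=\mathbf u-s\mathbf 1+\sum_{j\ne i}t_j\mathbf e_j$ with $s,t_j\ge0$. Integrating in each $t_j$ and then in $s$ gives $d_i[g]=\partial_i\Phi$.

Let $\Phi$ range over the linear combinations of the monomials $u_i^2$ and $u_i^2u_j$, $i,j\in N$, multiplied by a cutoff with small support that equals $1$ near $0$. The monomial $u_i^2$ changes $\lambda_i(0)$ and no other coordinate of $\lambda(0)$. The monomial $u_i^2u_j$ leaves $\lambda(0)$ unchanged and changes only the entry $J_{ij}$. The derivative is therefore onto. Small smooth perturbations supported where $\log f$ is strongly concave preserve admissibility. □

### F.3 Lemma 3

**Lemma 3.** *Let $A$ have positive diagonal, and let $\boldsymbol\kappa\ge0$ be sufficiently small. There are a Lipschitz, compactly supported, log-concave $f$ with $f(0)>0$, and positive diagonal matrices $S,S'$, with the following property. For every $\mathbf h\in\mathbb R^n$, there are intercepts $\mathbf a(\tau)$, converging to a positive vector, such that*

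$$\tau^{-1}S\,G(\tau S'\mathbf x)\ \longrightarrow\ \mathbf h-A\mathbf x-\boldsymbol\kappa\circ\mathbf x_+\qquad\text{as }\tau\downarrow0,$$

*uniformly on compact sets.*

*Proof of Lemma 3.* Take $f_0$ with $J[f_0]=S_1AS_2$ from Proposition 2, and $g_\omega$ from Lemma 2. Let

$$f(\boldsymbol\xi)=(f_0+g_\omega)(\boldsymbol\xi)\prod_{i\in N}e^{-k_i(-\xi_i)_+}.$$

This function is Lipschitz, so its shares are $C^1$. It is log-concave when $\mathbf k\ge0$ and $\omega$ is small. We have

$$\partial_id_i(\mathbf u)=\int f(\boldsymbol\xi_{-i},T)\,d\boldsymbol\xi_{-i},\qquad T=\max\Big\{0,\max_{j\ne i}(\xi_j+u_j)\Big\}-u_i.$$

For almost every $\boldsymbol\xi_{-i}$, $T$ is affine in $\mathbf u$ near $0$. If some $\xi_j$ is positive, then $T>0$, and $f$ is smooth in its $i$-th argument there. Otherwise $T=-u_i$, and the kink contributes the factor $e^{-k_i(u_i)_+}$. With $a_i=1/(\gamma\lambda_i(0))$, dominated convergence gives

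$$\tau^{-1}G(\tau\mathbf x)\to-\tilde J\mathbf x-\tilde{\boldsymbol\kappa}\circ\mathbf x_+,\qquad\tilde\kappa_i=\frac{k_i}{d_i(0)}\int_{\boldsymbol\xi_{-i}<0}f(\boldsymbol\xi_{-i},0)\,d\boldsymbol\xi_{-i}.$$

The convergence is uniform on compact sets, because the difference quotients are uniformly Lipschitz.

Both $\tilde J$ and $\tilde{\boldsymbol\kappa}$ are smooth in $(\mathbf k,\omega)$. At $\mathbf k=0$ they equal $J[f_0+g_\omega]$ and $0$. By Lemma 2, the map $(\mathbf k,\omega)\mapsto(\tilde{\boldsymbol\kappa},\tilde J)$ is a submersion at $0$. We can thus achieve $\tilde J=S_1AS_2$ and $\tilde{\boldsymbol\kappa}=S_1S_2\boldsymbol\kappa$. Each $k_i$ has the sign of $\tilde\kappa_i$, so $\mathbf k\ge0$.

Take $S=S_1^{-1}$ and $S'=S_2^{-1}$. Since $\partial G_i/\partial a_i>0$, shifting each $a_i$ by a suitable multiple of $\tau$ adds $\mathbf h$ to the limit. □

### F.4 Lemma 4

**Lemma 4.** *Let $f$ be a Lipschitz, compactly supported, log-concave density on $\mathbb R^n$. Let $\mathcal U$ be a compact set on which all $d_i[f]$ are positive, and let $\epsilon>0$. There is a probit market with $n+q$ products, with scaled utilities $\mathbf v$ and intercepts for the $q$ auxiliary products, and a box $\mathcal Q=\prod_l[-\zeta_l,\zeta_l]$ with all $\zeta_l>0$, such that on $\mathcal U\times\mathcal Q$:*

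*(i) $|\lambda_i(\mathbf u,\mathbf v)-\lambda_i[f](\mathbf u)|<\epsilon$ for each of the first $n$ products;*

*(ii) each auxiliary product has a positive price, and $v_lG_l<0$ whenever $|v_l|\ge\zeta_l/2$.*

*The same holds for some mixed logit market with normal intercepts.*

*Proof of Lemma 4.* We first approximate $f$ by a conditioned Gaussian. Write $-\log f=\sup_{l\ge1}\ell_l$ with each $\ell_l$ affine. Since $f$ is bounded and compactly supported, we may include the functions $\pm y_i-\text{const}$ among the $\ell_l$. Then $f_q=\exp(-\max_{l\le q}\ell_l)$ converges to $f$ in $L^1$.

Let $(\mathbf y,z)$ be Gaussian, with density proportional to $\exp(-z-s\|\mathbf y\|^2-sz^2)$. Conditioned on $z>\ell_l(\mathbf y)$ for all $l\le q$, the density of $\mathbf y$ tends in $L^1$ to the normalized $f_q$ as $s\downarrow0$, by monotone convergence. Let $\xi_l'$ be $\ell_l(\mathbf y)-z$ plus a small independent Gaussian noise. Then $(\mathbf y,\boldsymbol\xi')$ is a nonsingular Gaussian vector, and the density of $\mathbf y$ given $\boldsymbol\xi'<0$ is as close to $f$ in $L^1$ as we wish.

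To control derivatives, fix a centered Gaussian density $\varphi$ so narrow that $\lambda[f*\varphi]$ is within $\epsilon/4$ of $\lambda[f]$ on $\mathcal U$. This is possible because the shares of $f$ have bounded continuous gradients. After convolution with $\varphi$, closeness of densities in $L^1$ implies closeness of shares in $C^1$. Let $\boldsymbol\xi$ be $\mathbf y$ plus an independent noise with density $\varphi$. We can then arrange that the law of $\boldsymbol\xi$ given $\boldsymbol\xi'<0$ has $\lambda$ within $\epsilon/2$ of $\lambda[f]$ on $\mathcal U$.

We next implement the conditioning with auxiliary products. Give auxiliary product $l$ the total utility $M^{q+1-l}(\xi_l'+v_l)$, and let $M\to\infty$. In the limit, a consumer buys the first auxiliary product with $\xi_l'+v_l>0$. If there is none, she chooses among the original options. Each share is the convolution of a Gaussian density with the indicator of a cone, and these indicators converge almost everywhere. Hence the shares converge in $C^1$ on compact sets of $(\mathbf u,\mathbf v)$. It suffices to verify (i) and (ii) in the limit.

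In the limit, (i) holds at $\mathbf v=0$ with error at most $\epsilon/2$, and so it holds for small $\mathbf v$. The share of auxiliary product $l$ depends only on $v_1,\dots,v_l$ and is log-concave. Choose its intercept so that $G_l(0)=0$. By Eq. (C.8), $G_l$ is strictly decreasing in $v_l$. Choosing $\zeta_q,\zeta_{q-1},\dots,\zeta_1$ successively small gives (ii).

Finally, adding independent Gumbel noise of small scale to every option changes the shares arbitrarily little in $C^1$ on compact sets. After a common rescaling of utilities, the result is a mixed logit market with normal intercepts. □

## G Summary of Constants

**Table 1.** Constants in Theorem 1 and Proposition 1.

| Notation | Meaning | Condition (a) | Condition (b) | Location |
|---|---|---|---|---|
| $\rho$ | Lower bound on $\beta_i^-/\beta_i^+$ | $9$ | $2+\delta$ | Proposition 1 |
| $\Gamma$ | Lower bound on $\beta_i^-/b_i$ | $9$ | $150/\delta^2$ | Proposition 1 |
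| $\theta$ | Start of the path | $2/3$ | $\delta/5$ | Eq. (C.4) |
| $E$ | $e^{4/(\Gamma\theta)}-1$ | $<0.95$ | $\le0.72\,\theta$ | Eq. (C.3) |
| $\overline R$ | $e^{2/\Gamma}$ | $<1.25$ | $<1.02$ | Eq. (C.3) |
| $K$ | Constant in the bound on $\pi_{ji}$ | $<2$ | $\le\theta$ | Eq. (C.5) |
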